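# Modes of L-ensembles in the Flat Limit: Local Structure, Tilings and Aperiodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modes of a fixed-size L-ensemble are the sets of $m$ points that maximise a kernel determinant. We describe their local limits, at the scale of the spacing between points, in the interior of a convex body as $m\to\infty$. We treat the non-degenerate flat limits of completely smooth kernels, whose modes include Fekete points, and the Gaussian kernel with inverse length-scale $\varepsilon=o(m^{1/(2d)})$, which includes every fixed $\varepsilon$.

In dimension $d\ge3$, at almost every point of any convex body, no local limit is periodic. In an ellipsoid or a simplex of dimension $d\ge2$, no local limit has even one non-zero period, and none is a simple quasicrystal. This stronger conclusion holds in every convex body for the Gaussian kernel with $m^{1/(2d)}\ll\varepsilon\ll m^{1/d}$. In the plane, outside a null set, periodic limits can occur only where an explicit local convex body is a parallelogram or a hexagon. Where it is a hexagon, the modes seen from a random point do converge to a lattice.

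## Introduction

A fixed-size L-ensemble draws a set $X$ of $m$ points with probability proportional to $\det \mathbf L_X$, where $\mathbf L_X=[\kappa(x,y)]_{x,y\in X}$. The usual choice is the Gaussian kernel
$$\kappa_\varepsilon(x,y)=\exp(-\varepsilon^2|x-y|^2).$$
The most likely sets, or *modes*, are the ones the model regards as most diverse. Statisticians know them as maximum-entropy designs [19]. What do they look like?

One would expect a crystal. As $\varepsilon\to\infty$ the modes become best packings [11]. Ground states of repulsive particles are widely believed to be periodic in low dimension [3], and for the Gaussian pair energy lattices are known to be optimal in dimensions 8 and 24 [7].

Barthelmé, Tremblay, Usevich and Amblard [1] studied the opposite, flat limit $\varepsilon\to0$. For smooth kernels they obtained processes built from Vandermonde matrices. At their "magic" sizes the modes are the classical Fekete points. They also noticed that six well-spread points on a conic receive probability zero, and they left optimal design and continuous ground sets as open directions.

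We show that their six-point example has a large-scale counterpart. When $m$ is large, smooth kernels reject periodic arrangements, unless a tiling condition set by the shape of the domain is met.

### Contributions

As an example, take a Gaussian kernel with fixed $\varepsilon$, or its flat limit, and look at the modes inside the unit circle, in three different domains.

- If the domain is a regular hexagon circumscribed about the circle, the modes crystallise.
- If it is a circumscribed regular octagon, then at almost every point of the disc no local limit is periodic.
- If it is the disc itself, no local limit is invariant under any non-zero translation.

The boundary thus decides the microscopic order at points arbitrarily many spacings away from it.

The general results are as follows.

- We attach to each interior point $x$ a convex body of frequencies $C(x)$. Every local limit at $x$ is what we call a *$C(x)$-Fekete set* (Theorem 3.3).
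- If translation by $v$ preserves a $C$-Fekete set up to an error $\delta$, then $|\widehat{1_C}(v)|=O(\delta\log(1/\delta))$ (Theorem 2.4). This is the central inequality of the paper.
- When $C(x)$ is an ellipsoid, the inequality excludes all periods, as well as simple quasicrystals and crystals with one incommensurate modulation (Theorem 4.3).
- For every convex domain in dimension $d\ge3$, it excludes periodic limits at almost every point. In the plane, up to a null set, the only possible exceptions are the points where $C(x)$ tiles (Theorem 4.4). Where $C(x)$ is a hexagon, crystallisation does occur (Theorem 4.5).

Earlier work on multivariate Fekete points concerns mainly their density. They equidistribute to the equilibrium measure [2]. Marzo and Ortega-Cerdà [14] observed that they are nearly sampling and nearly interpolating, and Lemma 2.2 is their argument.

The closest work is that of Huang [10]. For centrally symmetric convex bodies, Huang identifies polynomial spaces locally with Paley–Wiener spaces, studies local aliasing, and shows that asymptotically isometric sampling arrays of critical size exist exactly when all the local bodies tile. Our Lemmas 3.1 and 3.2 are uniform-norm analogues of that identification, without symmetry. The link between periodic Riesz bases and multiple tilings is also known [12]. These results concern sets with uniform $L^2$ stability bounds, whereas a maximiser of the determinant comes only with bounds on minors. We know of no earlier proof of crystallisation, or of its failure, for total-degree Fekete points in several real variables.

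Our results have limitations. They concern the interior of the domain and smooth kernels. They leave aside the borderline scales $\varepsilon\asymp m^{1/(2d)}$ and $\varepsilon\asymp m^{1/d}$. In the aperiodic case we do not identify the limits, and we do not exclude quasicrystals with two or more internal dimensions.

### Practical implications

A lattice is the standard picture of a well-spread design. For a smooth kernel whose length-scale is large compared with the spacing, the determinant criterion generally does not lead to that picture. Enlarging the unit cell to any fixed size does not help. For ellipsoidal $C(x)$, neither does passing to the simple quasicrystals that serve as universal sampling sets [15].

### Structure of the paper

Section 1 gives definitions and the results we quote. Section 2 introduces $C$-Fekete sets and studies them on their own. Section 3 shows that they arise as limits of modes, and Section 4 draws the consequences. The estimates specific to the Gaussian kernel are in two appendices.

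## 1. Definitions and background

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a convex body. We write $\|\cdot\|_\Omega$ for the uniform norm, $\Pi_n$ for the polynomials of degree at most $n$, and $h_K$ and $K^\circ$ for the support function and the polar of $K$.

We set $e_\xi(u)=e^{2\pi i\xi\cdot u}$ and $\hat f(\xi)=\int fe_{-\xi}$. A function is *band-limited to* $C$ if its distributional Fourier transform is supported in $C$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. Cubes are parallel to the axes, and $A$ denotes a constant that may change from line to line.

### 1.1 Modes, and two regimes

Let $p=\dim\Pi_{j-1}<m\le\dim\Pi_j$. By [1, Section 5], the flat limit of a size-$m$ L-ensemble with a completely smooth kernel has weight
$$\mathcal D(X)=(-1)^p\det\begin{pmatrix}\mathbf V_j(X)\bar{\mathbf W}\mathbf V_j(X)^\top&\mathbf V_{\le j-1}(X)\\ \mathbf V_{\le j-1}(X)^\top&0\end{pmatrix}.\tag{1}$$
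Here $\mathbf V_j$ and $\mathbf V_{\le j-1}$ list the monomials of degree $j$ and of degree less than $j$. The matrix $\bar{\mathbf W}$ is a Schur complement of the Wronskian of the kernel. We assume only that it is positive definite. If $m=\dim\Pi_j$, then $\mathcal D$ is proportional to a squared Vandermonde determinant.

A *mode* is a maximiser of $\mathcal D(X)$, or of $\det\mathbf L_X$, over all $m$-point subsets of $\Omega$. We consider sequences of modes $X_m$, with $m\to\infty$, in two regimes. Each regime comes with a scale $k=k_m$ and a *local body* $C(x)$, defined for $x\in\operatorname{int}\Omega$.

**The flat regime.** Each $X_m$ is a mode of (1), or of the Gaussian ensemble with $0<\varepsilon_m=o(m^{1/(2d)})$. We set $k=(d!\,m)^{1/d}$ and
$$C(x)=\overline{\operatorname{conv}}\,\{\nabla p(x)/n:\ n\ge1,\ p\in\Pi_n\text{ real},\ \|p\|_\Omega\le1\}.\tag{2}$$
This is a centrally symmetric convex body. It is bounded by Bernstein's inequality on segments, and its support function is the Markov pseudometric of [5]. We compute it in Section 4.1.

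**The intermediate regime.** Each $X_m$ is a mode of the Gaussian ensemble, with $m^{1/(2d)}\ll\varepsilon_m\ll m^{1/d}$. Here $C(x)$ is the closed unit ball, and $k\asymp m^{1/d}$ is defined in Appendix B.

### 1.2 Cardinal functions

**Lemma 1.1.** *For each mode $X$ there are real continuous functions $\ell_a$, $a\in X$, such that $\ell_a(b)=\delta_{ab}$ for $b\in X$ and every minor of $[\ell_a(y)]_{y\in\Omega,\,a\in X}$ has modulus at most one. For the Gaussian ensemble they span the same space as the $\kappa_\varepsilon(\cdot,a)$. For (1) they span a space between $\Pi_{j-1}$ and $\Pi_j$.*

*Proof.* It suffices to bound $\det\mathbf M$, where $\mathbf M=[\ell_a(y)]_{y\in Y,a\in X}$ and $Y$ is an $m$-tuple. Smaller minors are obtained by keeping some points of $X$ in $Y$.

In the Gaussian case, positivity of the Schur complement gives $\mathbf L_Y\succeq\mathbf M\mathbf L_X\mathbf M^\top$. Hence $\det\mathbf L_X\ge\det\mathbf L_Y\ge(\det\mathbf M)^2\det\mathbf L_X$.

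For (1), put $\mathbf H=\mathbf V_j\bar{\mathbf W}^{1/2}$. The weight $\mathcal D$ is the coefficient of $t^p$ in $\det(\mathbf H\mathbf H^\top+t\mathbf V_{\le j-1}\mathbf V_{\le j-1}^\top)$ [1, Section 1.2]. By Cauchy–Binet,
$$\mathcal D(Y)=\sum_{|J|=m-p}\det[\mathbf V_{\le j-1}(Y),\mathbf H_{:,J}(Y)]^2.$$
We may multiply $\mathbf H$ on the right by an orthogonal matrix. Since $\mathcal D(X)>0$, we can thus arrange that all columns of $\mathbf H(X)$ after the first $m-p$ lie in the span of $\mathbf V_{\le j-1}(X)$. Only the term $J=\{1,\dots,m-p\}$ is then non-zero at $X$, so $X$ also maximises that term. Take for $\ell_a$ the Lagrange basis of the corresponding space of polynomials. ∎

We write $\mathcal If=\sum_{a\in X}f(a)\ell_a$. Since $|\ell_a|\le1$, we have $\|\mathcal If\|_\Omega\le m\|f\|_\Omega$.

### 1.3 Local limits and periods

**Definition 1.2.** A *local limit at* $x\in\operatorname{int}\Omega$ is a subsequential limit of the sets $\frac{k}{2\pi}(X_m-x_m)$, for any sequence $x_m\to x$.

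Limits are taken in the Fell topology on closed sets, which is compact and metrisable. For uniformly separated sets it amounts to convergence point by point.

A *period* of $\Lambda$ is a vector $v\ne0$ with $\Lambda+v=\Lambda$. The set is *periodic* if it has $d$ independent periods, with any number of points in a unit cell.

**Definition 1.3.** Let $0<\delta<1/2$. A vector $v$ with $|v|>\delta$ is a *$\delta$-period* of $\Lambda$ if there are arbitrarily large cubes $Q$ such that
$$\#\{a\in\Lambda\cap Q:\ \operatorname{dist}(a+v,\Lambda)>\delta\}\le\delta|Q|.$$

### 1.4 Some results on sampling and tiling

A convex body $C$ *multi-tiles* with a lattice $T$ if $\sum_{t\in T}1_C(\cdot+t)$ is constant almost everywhere. By Fourier series, this holds exactly when $\widehat{1_C}$ vanishes on $T^*\setminus\{0\}$, where $T^*$ is the dual lattice. A *spectrum* of $C$ is a set $\Lambda$ such that $(e_a)_{a\in\Lambda}$ is an orthogonal basis of $L^2(C)$. We use the following facts about convex bodies.

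**(T1)** (Landau [13].) Let $\Lambda$ be uniformly separated, and suppose that $\|f\|_2^2\le A\sum_{a\in\Lambda}|f(a)|^2$ for all $f\in L^2$ band-limited to $C$. Then $\#(\Lambda\cap Q)\ge(|C|-o(1))|Q|$ as the side of the cube $Q$ grows, uniformly in its position.

**(T2)** (Gravin, Robins and Shiryaev [8].) A convex body that multi-tiles is a polytope with centrally symmetric facets.

**(T3)** (Bolle [4].) If a polygon $C=-C$ multi-tiles with $T$, and $v,v'$ are adjacent vertices, then $v'+v\in T$ or $v'-v\in T$.

**(T4)** A convex body that tiles by translations tiles with a lattice (Venkov and McMullen [17]). The spectra of a centrally symmetric hexagon are the translates of the dual of its tiling lattice [9, Theorem 1.3].

## 2. Fekete sets of a convex body

In this section $C=-C$ is a convex body, and constants depend only on $C$ unless we indicate otherwise.

### 2.1 Definition and density

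**Definition 2.1.** A set $\Lambda\subset\mathbb R^d$ is a *$C$-Fekete set* if there are real continuous functions $\ell_a$, $a\in\Lambda$, such that:

- **(F1)** $\ell_a$ is band-limited to $C$, and $\ell_a(b)=\delta_{ab}$ for $b\in\Lambda$;
- **(F2)** every finite minor of $[\ell_a(y)]_{y\in\mathbb R^d,\,a\in\Lambda}$ has modulus at most one;
- **(F3)** $f=\sum_af(a)\ell_a$ whenever $\hat f\in C_c^\infty(\operatorname{int}C)$.

By (F2), $|\ell_a|\le1$. Bernstein's inequality makes the $\ell_a$ uniformly Lipschitz, so the points of $\Lambda$ are separated by a constant depending only on $C$. The definition is covariant under linear changes of variables.

**Lemma 2.2.** *A $C$-Fekete set satisfies $\#(\Lambda\cap Q)\ge(|C|-o(1))|Q|$ for large cubes $Q$.*

*Proof.* Fix $\theta<1$ and a function $\phi$ with $\phi(0)=1$ and $\hat\phi\in C_c^\infty((1-\theta)\operatorname{int}C)$. Let $f$ be a Schwartz function band-limited to $\theta C$. Applying (F3) to $f\phi(\cdot-y)$ at the point $y$ gives
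$$|f(y)|\le\sum_a|f(a)|\,|\phi(a-y)|.$$
By Cauchy–Schwarz and separation, $\|f\|_2^2\le A_\theta\sum_a|f(a)|^2$. This extends by density to all $f\in L^2$ band-limited to $\theta C$. Apply (T1) and let $\theta\to1$. ∎

### 2.2 A consequence of the Cauchy–Binet formula

Assume that
$$\text{the translates of }\operatorname{int}C\text{ by }\mathbb Z^d\text{ are disjoint.}\tag{3}$$
A dilation always achieves this.

Let $\Lambda$ be a $C$-Fekete set, $Q$ a cube of side $R$, $Y=\Lambda\cap Q$ and $n=\#Y$. Put $\eta=R^{-1/2}$. Choose $R'\in[R+R^{3/4},R+R^{3/4}+1]$ so that $(1+\eta)R'$ is an integer, and define
$$N=((1+\eta)R')^d,\qquad \Xi=(1+\eta)\operatorname{int}C\cap\tfrac1{R'}\mathbb Z^d,\qquad \mathbf F=N^{-1/2}[e_\xi(a)]_{a\in Y,\,\xi\in\Xi}.$$
As $R\to\infty$, we have $N\sim R^d$ and $\#\Xi\sim|C|R^d$.

For $f=N^{-1/2}\sum_\Xi c_\xi e_\xi$, the Plancherel–Pólya inequality reads
$$\sum_{a\in Y}\ \sup_{|u-a|\le1}\big(|f(u)|^2+|\nabla f(u)|^2\big)\le A\sum_\xi|c_\xi|^2.\tag{4}$$
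It follows from separation, on writing $f=f*\psi$ for a fixed Schwartz function $\psi$. In particular $\|\mathbf F\|\le A$.

The next lemma controls the small singular values of $\mathbf F$. The passage from minors to singular values is borrowed from discrepancy theory [16].

**Lemma 2.3.** *As $R\to\infty$, we have $n\le\#\Xi$ and $n\sim|C|R^d$. Moreover, for $R$ large,*
$$\#\{i\le n:\sigma_i(\mathbf F)<t\}\le2eNt\quad\text{for all }t>0,\tag{5}$$
$$\det\mathbf F\mathbf F^*\ge e^{-o(n)}\binom Nn^{-1}.\tag{6}$$

*Proof.* Take $\varphi\ge0$ with $\int\varphi=1$ and $\hat\varphi\in C_c^\infty(\operatorname{int}C)$. Let $Q'$ be the cube of side $R'$ concentric with $Q$, and let $\chi=1_{Q'}*\eta^d\varphi(\eta\,\cdot)$. Then $\chi\ge0$ and $\sum_{\nu\in\mathbb Z^d}\chi(\cdot+R'\nu)=1$. Since $\eta R^{3/4}=R^{1/4}$ and $\varphi$ decays rapidly, $\chi\ge1-O(R^{-2d})$ on $Q$.

For $a\in Y$, set
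$$f_a(u)=\sum_{\nu\in\mathbb Z^d}\chi(u+R'\nu)\,\ell_a(u+R'\nu).$$
By (F1) and Poisson summation, $f_a=N^{-1/2}\sum_{\xi\in\Xi}M_{\xi a}e_\xi$ for some matrix $\mathbf M$. For $b\in Y$ we have $(\mathbf F\mathbf M)_{ba}=f_a(b)=\delta_{ab}+O(R^{-2d})$. As $n=O(R^d)$, it follows that
$$\|\mathbf F\mathbf M-\mathbf I\|=o(1).$$
Thus $n\le\#\Xi$, and Lemma 2.2 gives $n\sim|C|R^d$.

The group $(1+\eta)^{-1}\mathbb Z^d/R'\mathbb Z^d$ has $N$ elements $\gamma$. By (3), the $e_\xi$ with $\xi\in\Xi$ are distinct characters of it. So the $N\times n$ matrix $\mathbf B=[f_a(\gamma)]$ satisfies $\mathbf B^*\mathbf B=\mathbf M^*\mathbf M$.

Each row of $\mathbf B$ is a convex combination of rows $(\ell_a(y))_{a\in Y}$. By (F2) and multilinearity, every minor of $\mathbf B$ has modulus at most one. By Cauchy–Binet, the sum of the squared $j\times j$ minors is the $j$-th elementary symmetric polynomial of $\mathbf B^*\mathbf B$. Therefore
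$$\prod_{i\le j}\sigma_i(\mathbf M)^2\le\binom nj\binom Nj.$$
Taking $j=n$ and using $|\det\mathbf F\mathbf M|^2\le\det\mathbf F\mathbf F^*\det\mathbf M^*\mathbf M$ gives (6).

For general $j$ we get $\sigma_j(\mathbf M)\le eN/j$. Suppose that $j$ of the singular values in (5) are below $t$. On a subspace of dimension $j$ we then have $|\mathbf F^*c|\le t|c|$, while $|\mathbf M^*\mathbf F^*c|\ge|c|/2$. Hence $\sigma_j(\mathbf M)\ge1/(2t)$, which gives (5). ∎

### 2.3 Approximate periods

Translation by a period acts on the points as a shift, and on the frequencies as multiplication by $e_\xi(v)$. If $\mathbf F$ were invertible, these two operators would be similar, up to boundary effects. Estimate (5) says that $\mathbf F$ is close enough to invertible for their determinants to be compared.

**Theorem 2.4.** *If $v$ is a $\delta$-period of a $C$-Fekete set, then*
$$|\widehat{1_C}(v)|+|\widehat{1_C}(2v)|\le A\,\delta\log(1/\delta),$$
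*where $A$ depends only on $C$.*

*Proof.* We may assume (3), since a dilation affects only the constants below. We may also assume that $\delta$ is small. Let $Q$ be a cube as in Definition 1.3, with $R$ large in terms of $v$ and $\delta$.

*Step 1: an approximate similarity.* For $a\in Y$, let $a^+$ be the point of $Y$ within $\delta$ of $a+v$, if there is one. By separation, $a\mapsto a^+$ is well defined and injective. It is undefined for at most $r=\lfloor2\delta N\rfloor$ points.

Let $\mathbf S$ be the $n\times n$ matrix with $S_{a,a^+}=1$ and all other entries zero. Then $\|\mathbf S\|\le1$. Also $\mathbf S$ is nilpotent, because $a^+\cdot v>a\cdot v$.

Let $\mathbf D=\operatorname{diag}(e_\xi(v))_{\xi\in\Xi}$. Row $a$ of $\mathbf F\mathbf D$ represents evaluation at $a+v$. Separating unmatched from matched rows, and applying (4) to the latter, we obtain
$$\mathbf F\mathbf D-\mathbf S\mathbf F=\mathbf E_1+\mathbf E_2,\qquad\operatorname{rank}\mathbf E_1\le r,\quad\|\mathbf E_2\|\le A\delta.$$
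Pad $\mathbf F$, $\mathbf S$, $\mathbf E_1$ and $\mathbf E_2$ with zeros, so that they are square of size $n'=\#\Xi$. Write $\sigma_i=\sigma_i(\mathbf F)$. Since $n'-n=o(N)$, estimate (5) gives
$$\#\{i\le n':\sigma_i<t\}\le ANt\qquad(t\ge\delta).\tag{7}$$

For complex $z$ with $|z|=1/2$, put $\mathbf G=(\mathbf I+z\mathbf S)\,\mathbf F\,(\mathbf I+z\mathbf D)^{-1}$. Then $\mathbf F-\mathbf G=z(\mathbf E_1+\mathbf E_2)(\mathbf I+z\mathbf D)^{-1}$. By Weyl's inequalities there is a constant $A_1\ge1$ with
$$\sigma_i(\mathbf G)\ge\sigma_{i+r}-A_1\delta.$$
Define $j$ by requiring that exactly $j+r$ of the $\sigma_i$ are at least $2A_1\delta$. By (7), $n'-j\le A\delta N$. In particular $j\ge1$.

*Step 2: an upper bound.* The singular values of $\mathbf I+z\mathbf S$ are at least $1/2$, and their product is one. Those of $(\mathbf I+z\mathbf D)^{-1}$ are at least $2/3$. The product of the $j$ largest singular values is submultiplicative, so
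$$\prod_{i\le j}\frac{\sigma_i(\mathbf G)}{\sigma_i}\le\frac{3^{\,n'-j}}{|\det(\mathbf I+z\mathbf D)|}.$$

*Step 3: a lower bound.* Telescoping, and using $1-t\ge e^{-2t}$ on $[0,1/2]$, we get
$$\prod_{i\le j}\frac{\sigma_i(\mathbf G)}{\sigma_i}\ge\prod_{i\le j}\frac{\sigma_{i+r}}{\sigma_i}\Big(1-\frac{A_1\delta}{\sigma_{i+r}}\Big)\ge\Big(\frac{2A_1\delta}{\|\mathbf F\|}\Big)^{r}\exp\Big(-2A_1\delta\sum_{i\le j+r}\frac1{\sigma_i}\Big).$$
By (7), each dyadic range of values of $\sigma_i$ contributes at most $AN$ to the last sum. There are $O(\log(1/\delta))$ such ranges. The right-hand side is therefore at least $\exp(-AN\delta\log(1/\delta))$.

*Step 4: conclusion.* Steps 2 and 3 give $\log|\det(\mathbf I+z\mathbf D)|\le AN\delta\log(1/\delta)$. Divide by $R^d$ and let $R\to\infty$. The left-hand side is a Riemann sum, and we obtain
$$\int_C\log|1+ze_\xi(v)|\,d\xi=\operatorname{Re}\sum_{l\ge1}\frac{(-1)^{l+1}}{l}\,\widehat{1_C}(lv)\,z^l\le A\delta\log(1/\delta).$$
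This function of $z$ has mean zero on the circle $|z|=1/2$, so the mean of its modulus is at most twice its maximum. Its first two Fourier coefficients give the claim. ∎

**Corollary 2.5.** *Every period $v$ of a $C$-Fekete set satisfies $\widehat{1_C}(v)=0$. If the set is periodic, then $C$ multi-tiles with a lattice.*

*Proof.* A period is a $\delta$-period for all small $\delta$. For the second statement, apply the first to every non-zero vector of the lattice of periods. ∎

### 2.4 The case of a tile

**Theorem 2.6.** *Suppose that $C$ tiles by translations. Let $\Lambda$ be a random $C$-Fekete set whose law is translation invariant. Then $\Lambda$ is almost surely a spectrum of $C$.*

*Proof.* By (T4) and a linear change of variables, we may assume that $C$ tiles with $\mathbb Z^d$. Then (3) holds and $|C|=1$. Hence $n\sim N$, the intensity of $\Lambda$ is one, and (6) gives $\det\mathbf F\mathbf F^*\ge e^{-o(n)}$.

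The eigenvalues $\mu_i$ of $\mathbf F\mathbf F^*$ are bounded, and their sum is $n\,\#\Xi/N\le n$. Therefore
$$\|\mathbf F\mathbf F^*-\mathbf I\|_{\rm HS}^2\le A\sum_i(\mu_i-1-\log\mu_i)=o(n).$$
For fixed $r$, we have $(\mathbf F\mathbf F^*)_{ab}=\widehat{1_C}(a-b)+o(1)$, uniformly over $|a-b|\le r$. It follows that
$$R^{-d}\sum_{a,b\in Y,\ 0<|a-b|\le r}\widehat{1_C}(a-b)^2\longrightarrow0.$$
By bounded convergence and stationarity, the expectation of the same sum over $a\in\Lambda\cap[0,1)^d$ and $b\in\Lambda$ is zero. So the $e_a$ are almost surely orthonormal in $L^2(C)$.

For each $u$, Bessel's inequality gives $\sum_a\widehat{1_C}(u-a)^2\le1$. The expectation of the left-hand side is $\|\widehat{1_C}\|_2^2=1$. Almost surely, equality holds for all rational $u$. These $e_u$ then lie in the closed span of the $e_a$, and they span a dense subspace of $L^2(C)$. ∎

## 3. Fekete sets as limits

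### 3.1 Polynomials at scale $1/k$

In this subsection $x_m\to x\in\operatorname{int}\Omega$, $k=k_m\to\infty$, and $C=C(x)$ is given by (2). For a function $g$ on $\Omega$ we write $g^\sharp(u)=g(x_m+2\pi u/k)$.

We need two consequences of Bernstein's univariate inequalities. On compact subsets of a bounded open set $U$,
$$|\partial^\alpha p|\le A_\alpha(\deg p)^{|\alpha|}\|p\|_U.\tag{8}$$
Next, for each $\eta>0$ there is a neighbourhood $U$ of $\Omega$ such that, for all $p$,
$$\|p\|_U\le e^{\eta\deg p}\|p\|_\Omega.\tag{9}$$
To see (9), apply the growth bound for polynomials outside an interval along the chords through a fixed interior point.

**Lemma 3.1.** *Let $\deg p_m\le(1+o(1))k$ and $\|p_m\|_\Omega=O(1)$. Then $(p_m^\sharp)$ has locally uniformly convergent subsequences, and every limit is band-limited to $C$.*

*Proof.* We may assume that $p_m$ is real. By (8), a subsequence of $p_m^\sharp$ converges with all derivatives to a function $f$ whose derivatives are all bounded.

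Fix a vector $v$ and an integer $l\ge0$. Set $g=\partial_v^lf$ and
$$q_m(y)=(2\pi/k)^l(\partial_v^lp_m)(y+x_m-x).$$
By (8) and (9), $q_m$ is uniformly bounded on a fixed ball around $x$, and $\|q_m\|_\Omega\le e^{o(k)}$.

For $\eta>0$, let $j=\lfloor\eta k\rfloor$ and $s=|y-x|/\operatorname{diam}\Omega$, and put
$$\psi(y)=(1-s^2)^j\,\frac{\sin((2j+1)\arcsin s)}{(2j+1)s}.$$
This is a polynomial in $y$ of degree $4j$, with $\psi(x)=1$ and $\nabla\psi(x)=0$. On $\Omega$ it satisfies $|\psi|\le(1-s^2)^j\min\{1,1/((2j+1)s)\}$.

Outside the fixed ball, $q_m\psi$ tends to zero. Inside it, $q_m\psi=O(1/r)$ where $k|y-x|\ge r$. Where $k|y-x|\le r$, we have $|q_m\psi|\le\|g\|_\infty+o(1)$. Letting $r\to\infty$ gives $\limsup\|q_m\psi\|_\Omega\le\|g\|_\infty$.

Now apply definition (2) to $q_m\psi$. In the limit,
$$|\partial_vg(0)|\le2\pi(1+4\eta)\,h_C(v)\,\|g\|_\infty.$$
Moving $x_m$ by $O(1/k)$ gives the same bound at every point. Letting $\eta\to0$ and using induction on $l$, we find $\|\partial_v^lf\|_\infty\le(2\pi h_C(v))^l\|f\|_\infty$. By the Paley–Wiener theorem, $\hat f$ is supported in the slab $|\xi\cdot v|\le h_C(v)$. The intersection of these slabs is $C$. ∎

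**Lemma 3.2.** *Let $\hat f\in C_c^\infty(\operatorname{int}C)$. There are $\theta<1$ and, for $m$ large, polynomials $f_m\in\Pi_{\theta k}$ such that*
$$f_m^\sharp\to f\ \text{ locally uniformly},\qquad|f_m(y)|\le A(1+k|y-x_m|)^{-d-1}\ \text{ on }\Omega.\tag{10}$$

*Proof.* Choose $\theta_0<1$ with $\operatorname{supp}\hat f\subset\theta_0\operatorname{int}C$. By a partition of unity we may assume that $f=e_\xi\phi$, where $\xi\in\theta_0\operatorname{int}C$ and $\hat\phi$ is supported in a ball around the origin of arbitrarily small radius $\eta$. We approximate the two factors separately.

*The factor $e_\xi$.* By (2), $\xi$ is a finite sum $\sum t_l\nabla p_l(x)/n_l$. Here $t_l>0$, $\sum t_l\le\theta_0$, $p_l\in\Pi_{n_l}$, $\|p_l\|_\Omega\le1$ and $\nabla p_l(x)\ne0$. In particular $c_l=(1-p_l(x)^2)^{1/2}>0$. Put $\alpha_l=\arccos p_l$ and $N_l=\lfloor t_lc_lk/n_l\rfloor$. The function
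$$\cos N_l\alpha_l-i\,c_l^{-1}\sin\alpha_l\,\sin N_l\alpha_l$$
is a polynomial in $p_l$ of degree at most $N_l+1$, and is bounded on $\Omega$ independently of $k$. At distance $o(1)$ from $x$ it equals $e^{-iN_l\alpha_l}+o(1)$.

Take the product over $l$, and multiply by the phase $\exp(i\sum N_l\alpha_l(x_m))$. The result is bounded and has degree at most $\theta_0k+O(1)$. Since $\nabla\alpha_l(x)=-\nabla p_l(x)/c_l$, its rescaling tends to $e_\xi$.

*The factor $\phi$.* Let $\rho=2\operatorname{diam}\Omega$, and write $(y-x_m)_l=\rho\sin\vartheta_l$, with $|\vartheta_l|\le\pi/6$ on $\Omega$. Consider
$$\sum_\gamma\phi\Big(\frac{\rho k}{2\pi}\,\gamma\vartheta\Big),$$
where $\gamma$ runs over the group generated by the reflections $\vartheta_l\mapsto\pm\pi-\vartheta_l$. By Poisson summation this is a trigonometric polynomial with frequencies of length at most $\rho\eta k$. By its symmetries it is a polynomial in the $\sin\vartheta_l$, hence in $y$, of degree at most $\sqrt d\,\rho\eta k$.

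On $\Omega$, the terms with $\gamma\ne\mathrm{id}$ sum to $O(k^{-d-1})$. The remaining term satisfies (10), with $\phi$ in place of $f$.

Multiply the two polynomials, with $\eta$ chosen so that $\theta_0+\sqrt d\,\rho\eta<1$. ∎

### 3.2 The limit theorem

**Theorem 3.3.** *In both regimes, every local limit of the modes at $x\in\operatorname{int}\Omega$ is a $C(x)$-Fekete set.*

*Proof.* We use two properties, valid along every subsequence and at every interior point $x$.

**(A)** If $a_m\in X_m$ and $a_m\to x$, then a subsequence of $u\mapsto\ell_{a_m}(a_m+2\pi u/k)$ converges locally uniformly to a function band-limited to $C(x)$.

**(B)** If $x_m\to x$ and $\hat f\in C_c^\infty(\operatorname{int}C(x))$, there are functions $f_m$ satisfying (10) and $\|f_m-\mathcal If_m\|_\Omega\to0$.

In the flat regime, Lemmas 3.1 and 3.2 reduce (A) and (B) to the following statements, for every $\eta>0$:
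$$\max_{a\in X_m}\operatorname{dist}_\Omega(\ell_a,\Pi_{(1+\eta)k})\to0,\qquad\sup_{p\in\Pi_{(1-\eta)k},\ \|p\|_\Omega\le1}\|p-\mathcal Ip\|_\Omega\to0.\tag{11}$$
For the weight (1), both quantities are eventually zero by Lemma 1.1, because $j\sim k$. For the Gaussian kernel, (11) is proved in Appendix A. In the intermediate regime, (A) and (B) are proved in Appendix B.

Let $\Lambda=\lim\frac k{2\pi}(X_m-x_m)$, and fix a closed ball $B\subset\operatorname{int}\Omega$ centred at $x$. The points of $X_m\cap B$ are $c/k$-separated for some $c>0$. Otherwise (A) would produce a continuous function taking both values $0$ and $1$ at the origin.

Each $a\in\Lambda$ is thus the limit of an eventually unique sequence of rescaled points. By (A) and a diagonal extraction, the corresponding rescaled cardinal functions converge to functions $\ell_a$ satisfying (F1). Property (F2) is inherited from Lemma 1.1.

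For (F3), take $f_m$ from (B). In the sum defining $\mathcal If_m$, the points outside $B$ contribute $O(mk^{-d-1})=o(1)$. By separation, the points of $B$ with $k|a-x_m|>r$ contribute $O(1/r)$. The remaining terms converge one by one. ∎

## 4. The local structure of the modes

It remains to understand the geometry of $C(x)$. We first compute it, then treat the cases in increasing order of complexity.

### 4.1 The local body

We work in the flat regime. For $x\in\operatorname{int}\Omega$, put
$$\rho_x(w)=\sqrt{h_{\Omega-x}(w)\,h_{\Omega-x}(-w)}.$$
The upper bound in the next lemma is Sarantopoulos's method of inscribed ellipses [18]; see also [6].

**Lemma 4.1.** *We have*
$$h_{C(x)}(y)^2=\max\mathbf E\,(g\cdot y)^2,\tag{12}$$
*where the maximum is over centred random vectors $g$ with values in $K=(\Omega-x)^\circ$. Moreover, $\{\rho_x\le1\}\subset C(x)$. If $C(x)$ is a polytope, each of its vertices $v$ satisfies $\rho_x(v)=1$, and $h_\Omega$ fails to be differentiable at $v$ or at $-v$.*

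*Proof.* *Upper bound.* Suppose that the maximum is at most one. The concave envelope of $g\mapsto(g\cdot y)^2$ on $K$ is then at most one at the interior point $0$. So there is a vector $b$ with $(g\cdot y)^2\le1-g\cdot b$ on $K$.

Consider the ellipse $z(t)=x+b\sin^2(t/2)+y\sin t$. For $g\in K$,
$$1-g\cdot(z(t)-x)\ge\big(\cos(t/2)-(g\cdot y)\sin(t/2)\big)^2\ge0,$$
so the ellipse lies in $\Omega$. Bernstein's inequality for the trigonometric polynomials $p(z(t))$, at $t=0$, gives $h_{C(x)}(y)\le1$.

*Lower bound.* By Carathéodory's theorem we may assume that $g$ takes values $g_1,\dots,g_J$ with probabilities $\nu_l>0$. Repeating a value if necessary, we take $J\ge3$. Put
$$s_l(z)=\big(\nu_l(1-g_l\cdot(z-x))\big)^{1/2},$$
so that $s(z)$ is a unit vector for $z\in\Omega$. For a unit vector $\omega\perp s(x)$, let $\zeta=s(x)+i\omega$ and
$$p_n(z)=\frac12\sum_{\varsigma\in\{\pm1\}^J}\Big(\sum_l\varsigma_l\zeta_ls_l(z)\Big)^{2n}.$$
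This expression is even in each $s_l$, so $p_n\in\Pi_n$. By Bessel's inequality, each inner sum has modulus at most one on $\Omega$.

At $z=x$, equality requires $(\varsigma_ls_l(x))_l$ to lie in the span of $s(x)$ and $\omega$. For all but finitely many $\omega$, this happens only for the two constant sign patterns. In that case
$$p_n(x+2\pi u/n)\to e_\xi(u),\qquad\xi=-\sum_l\omega_l\sqrt{\nu_l}\,g_l.$$
By Lemma 3.1, $\xi\in C(x)$. The vector $(\sqrt{\nu_l}\,g_l\cdot y)_l$ is orthogonal to $s(x)$, so the supremum of $\xi\cdot y$ over $\omega$ is $(\mathbf E(g\cdot y)^2)^{1/2}$. This proves (12).

*Vertices.* Write $h=h_{\Omega-x}$. The centred law on the two points $w/h(w)$ and $-w/h(-w)$ has covariance $ww^\top/\rho_x(w)^2$. Hence $\{\rho_x\le1\}\subset C(x)$.

By (12), $C(x)$ is the convex hull of the vectors $\Sigma^{1/2}u$, where $|u|=1$ and $\Sigma$ ranges over the compact set of admissible covariance matrices. A vertex $v$ therefore has this form. For a unit vector $u'\perp u$, the curve $\Sigma^{1/2}(u\cos t+u'\sin t)$ stays in the polytope and passes through the vertex. Its velocity $\Sigma^{1/2}u'$ must vanish. Thus $\Sigma=vv^\top$.

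It follows that $g=tv$, where $\mathbf Et=0$ and $\mathbf Et^2=1$. Since $g\in K$, we have $(1-th(v))(1+th(-v))\ge0$. Taking expectations gives $\rho_x(v)\le1$, and equality holds because $v$ is a boundary point of $C(x)$.

Finally, the gauge of $C(x)$ is at most $\rho_x$, with equality at $v$. If $\rho_x$ were differentiable at $v$, the gauge would have a unique subgradient there, which is impossible at a vertex. ∎

**Example 4.2.** Suppose that $\Omega=-\Omega$, so that $\rho_x(w)^2=h_\Omega(w)^2-(w\cdot x)^2$. If $w\cdot y\le\rho_x(w)$ for all $w$, then the ellipse $x\cos t+y\sin t$ lies in $\Omega$. Hence $C(x)=\operatorname{conv}\{\rho_x\le1\}$, which is the body used in [10]. For a polytope, only the facet normals $w$ are needed.

1. For the unit ball, $C(x)$ is the ellipsoid $\{|w|^2-(w\cdot x)^2\le1\}$. By affine covariance, $C(x)$ is an ellipsoid whenever $\Omega$ is.
2. For a regular $2p$-gon circumscribed about the unit circle, and $|x|<1$, the $2p$ points $w/\rho_x(w)$ given by the edge normals lie on the boundary of that same ellipse. So $C(x)$ is a $2p$-gon. The case $p=3$ is in [10].

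If $\Omega$ is a simplex, so is $K$. Spreading a centred law to the vertices of $K$ increases its covariance, and there is only one centred law on the vertices. By (12), $C(x)$ is again an ellipsoid.

### 4.2 Ellipsoids: no period at all

Call a set *singly modulated* if it has the form
$$\bigcup_{l=1}^J\big\{\mathbf Tn+\psi_l(\alpha\cdot n):\ n\in\mathbb Z^d,\ \alpha\cdot n\in I_l\big\}.$$
Here $\mathbf T$ is an invertible matrix, $\alpha\in\mathbb R^d$, and $\alpha\cdot n$ is taken modulo one. The $I_l$ are arcs of $\mathbb R/\mathbb Z$, and the maps $\psi_l:I_l\to\mathbb R^d$ are Lipschitz.

This class contains the periodic sets and the crystals with one Lipschitz incommensurate modulation. Taking the $\psi_l$ affine gives the *simple quasicrystals* of [15], that is, cut-and-project sets with a one-dimensional internal space and an interval as window.

Let $\beta=(d+3)/2$ if $d\equiv1\pmod4$, and $\beta=(d+1)/2$ otherwise. Since $d\ge2$, we always have $\beta<d$.

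**Theorem 4.3.** *Assume the intermediate regime, or assume the flat regime with $\Omega$ an ellipsoid or a simplex. Let $\Lambda$ be any local limit at any point $x\in\operatorname{int}\Omega$.*

1. *There are $c,r_0>0$, depending only on $C(x)$, such that every $\delta$-period $v$ of $\Lambda$ with $|v|\ge r_0$ satisfies $\delta\log(1/\delta)\ge c|v|^{-\beta}$.*
2. *$\Lambda$ has no period.*
3. *$\Lambda$ is not singly modulated.*

*Proof.* The body $C=C(x)$ is an ellipsoid. So $\widehat{1_C}(v)$ is a constant times $t^{-d/2}J_{d/2}(t)$, where $t=2\pi h_C(v)$. Hankel's expansion gives
$$J_{d/2}(t)=\sqrt{\tfrac2{\pi t}}\big(\sin\Theta(t)+O(t^{-2})\big),\qquad\Theta(t)=t-\frac{(d-1)\pi}4+\frac{d^2-1}{8t}.$$
Now
$$2|\sin\Theta(t)|+|\sin\Theta(2t)|\ge|\sin(2\Theta(t)-\Theta(2t))|=\Big|\sin\Big(\frac{3(d^2-1)}{16t}-\frac{(d-1)\pi}4\Big)\Big|.$$
For large $t$, this is at least $c/t$ if $d\equiv1\pmod4$, and at least $c$ otherwise. Hence $|\widehat{1_C}(v)|+|\widehat{1_C}(2v)|\ge c|v|^{-\beta}$ for large $|v|$. Statement 1 follows from Theorems 2.4 and 3.3.

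Statement 2 follows by applying statement 1 to a large multiple of a period and letting $\delta\to0$.

Suppose that $\Lambda$ is singly modulated. If $\alpha\cdot n\in\mathbb Z$ for some $n\ne0$, then $\mathbf Tn$ is a period, which is excluded. Otherwise the phases $\alpha\cdot n$ equidistribute. By Dirichlet's theorem, infinitely many $n$ satisfy $t_n:=\operatorname{dist}(\alpha\cdot n,\mathbb Z)\le A|n|^{-d}$.

Translation by $\mathbf Tn$ carries each point to within $O(t_n)$ of $\Lambda$, unless its phase is within $t_n$ of an endpoint of its arc. These exceptional points have density $O(t_n)$. So $\mathbf Tn$ is a $\delta$-period with $\delta=A|n|^{-d}$. This contradicts statement 1, because $\beta<d$. ∎

### 4.3 The general case

**Theorem 4.4.** *Let $\Omega$ be any convex body. There is a null set $Z\subset\operatorname{int}\Omega$, depending only on $\Omega$, such that the following hold for every sequence of modes in the flat regime and every $x\in\operatorname{int}\Omega\setminus Z$.*

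1. *If $d\ge3$, no local limit at $x$ is periodic.*
2. *If $d=2$, no local limit at $x$ is periodic, unless $C(x)$ is a parallelogram or a hexagon.*

*If $\Omega$ is strictly convex, no local limit at any interior point is periodic.*

*Proof.* By Theorem 3.3 and Corollary 2.5, a periodic local limit at $x$ forces $C(x)$ to multi-tile. By (T2), $C(x)$ is then a polytope with centrally symmetric facets. If $\Omega$ is strictly convex, $h_\Omega$ is differentiable away from $0$, and Lemma 4.1 rules this out.

*The case $d\ge3$.* For $q\in\mathbb Q^d$ and $z\in\operatorname{int}\Omega$, define
$$H_q(z)=\max\{q\cdot y:\ w\cdot y\le\rho_z(w)\text{ for all }w\}.$$
The function $z\mapsto\rho_z(w)$ is a geometric mean of two non-negative affine functions, so it is concave. Hence $H_q$ is concave. Let $Z$ consist of the points where some $H_q$ is not differentiable, together with the centre of symmetry of $\Omega$ if there is one. This set is null.

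Suppose that $x\notin Z$ and that $C(x)$ multi-tiles. By Lemma 4.1, $C(x)=\operatorname{conv}\{\rho_x\le1\}$, so $H_q(x)$ is the gauge of $C(x)$ at $q$.

Take a facet with vertices $v_l$, and a rational $q$ in the interior of the cone over it. For any representation $q=\sum\mu_lv_l$ with $\mu_l\ge0$, we have
$$H_q(z)\le\sum_l\mu_l\,\rho_z(v_l),$$
with equality at $z=x$. Both sides are differentiable at $x$, so their gradients agree:
$$\nabla H_q(x)=\sum_l\mu_l\,\gamma(v_l)\,v_l,\qquad\gamma(v)=\tfrac12\big(h_{\Omega-x}(v)-h_{\Omega-x}(-v)\big).$$
There is a representation with all $\mu_l>0$, and we may perturb it by any linear relation among the $v_l$. Therefore
$$\sum c_lv_l=0\quad\Longrightarrow\quad\sum c_l\gamma(v_l)v_l=0.$$

The facet is centrally symmetric and has dimension at least two. Any two distinct pairs of its opposite vertices satisfy $v_1+v_1'-v_2-v_2'=0$. These four vectors span a space of dimension three, so this is their only relation up to a factor. Hence $\gamma$ takes the same value on all four.

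It follows that $\gamma$ is constant on the vertices of each facet, and by connectedness on all vertices of $C(x)$. Since $\gamma$ is odd, the constant is zero. Every vertex thus satisfies $h_{\Omega-x}(\pm v)=1$, and by convexity $h_{\Omega-x}\le1$ on $C(x)$.

If $\rho_x(w)=1$, then $\pm w\in C(x)$, which now forces $h_{\Omega-x}(w)=h_{\Omega-x}(-w)=1$. So $\Omega$ is symmetric about $x$, contrary to $x\notin Z$.

*The case $d=2$.* We show that the set of $x$ where $C(x)$ multi-tiles and has at least eight vertices is null. At such a point, take four consecutive vertices $v_1,\dots,v_4$. They are pairwise non-parallel. By Lemma 4.1, $v_l=w_l/\rho_x(w_l)$, where the unit vectors $w_l$ belong to a fixed countable set: up to sign, they are normals to segments in $\partial\Omega$.

By (T3), three vectors $v_2\pm v_1$, $v_3\pm v_2$, $v_4\pm v_3$ lie in a lattice of rank two. This yields a relation
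$$\sum_{l=1}^4\frac{n_lw_l}{\rho_x(w_l)}=0,\qquad n\in\mathbb Z^4\setminus\{0\}.\tag{13}$$
Fix the $n_l$ and $w_l$. The $l$-th term is an analytic function of $w_l\cdot x$, and it is not a polynomial if $n_l\ne0$. Differentiating once along $w_i^\perp$, for each $i\ne l$, removes the other terms and leaves a non-zero function. So (13) does not hold identically, and its solutions form a null set. There are countably many such relations. ∎

### 4.4 Crystals

The exception in the plane does occur. When $C(x)$ is a hexagon, let $\Gamma(x)$ be the dual of the lattice with which it tiles.

**Theorem 4.5.** *Let $d=2$ and assume the flat regime. Let $U\subset\operatorname{int}\Omega$ be a set of positive measure on which $C(x)$ is a hexagon, and let $y$ be uniform on $U$. Then*
$$\Big(y,\ \frac k{2\pi}(X_m-y)\Big)\longrightarrow\big(y,\ \Gamma(y)+u\big)\quad\text{in law},$$
*where, given $y$, the shift $u$ is uniform modulo $\Gamma(y)$.*

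*Proof.* By compactness it suffices to identify each subsequential limit $(y,\Lambda)$. By Skorokhod's representation, $\Lambda$ is almost surely a local limit at $y$. By Theorem 3.3 it is a $C(y)$-Fekete set.

A shift of size $O(1/k)$ changes the uniform law on $U$ by $o(1)$ in total variation. So $(y,\Lambda+w)$ has the same law as $(y,\Lambda)$ for every $w$, and the conditional law of $\Lambda$ given $y$ is almost surely translation invariant.

By Theorem 2.6 and (T4), $\Lambda$ is a translate of $\Gamma(y)$. Translation invariance makes the shift uniform. ∎

**Remark 4.6.** Where $C(x)$ is a parallelogram, the same proof shows that every limit in law is concentrated on spectra of $C(y)$. These are not unique up to translation, so the argument does not select a lattice.

We can now return to the three domains of the introduction. By Example 4.2, inside the unit circle $C(x)$ is a hexagon, an octagon and an ellipse, respectively. Theorems 4.5, 4.4 and 4.3 give the three announced behaviours.

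## 5. To conclude

In both regimes, the local limits of the modes are constrained by a convex body $C(x)$, and their periods must be zeros of $\widehat{1_{C(x)}}$. In the flat regime this body depends only on the domain. It does not depend on the Wronskian, or on whether $m$ is magic, even though the limiting process of [1] depends on both. The resulting tiling condition fails almost everywhere in every convex body of dimension three or more.

Two questions remain open. The first is whether Fekete sets of a ball have any long-range order. With two or more internal dimensions, Dirichlet's theorem no longer supplies approximate periods accurate enough for Theorem 2.4. The second concerns the finitely smooth classes of [1], whose cardinal functions are not band-limited, so that the obstruction found here does not apply.

## Appendix A. The Gaussian kernel in the flat regime

We begin with facts used in both appendices; see [20] for background. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa_\varepsilon$, and let $X$ be a mode. The power function $P_X(y)=(\det\mathbf L_{X\cup y}/\det\mathbf L_X)^{1/2}$ is the norm of evaluation at $y$ on the functions of $\mathcal H$ that vanish on $X$. Put $\tau=\|P_X\|_\Omega\in(0,1)$. Then
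$$\|f-\mathcal If\|_\Omega\le\tau\|f\|_{\mathcal H},\qquad\|\ell_a\|_{\mathcal H}\le1/\tau.\tag{14}$$
The first bound holds because $\mathcal I$ is an orthogonal projection. For the second, $\|\ell_a\|_{\mathcal H}=1/P_{X\setminus a}(a)$, and maximality gives $P_{X\setminus a}(a)\ge P_{X\setminus a}(y)\ge P_X(y)$ for all $y\in\Omega$.

Fix a centre $y_0$ and put $w(y)=e^{-\varepsilon^2|y-y_0|^2}$. Expanding the kernel shows that $\mathcal H$ consists of the functions $f=w\sum g_\alpha(y-y_0)^\alpha$ for which
$$\|f\|_{\mathcal H}^2=\sum_\alpha\alpha!\,(2\varepsilon^2)^{-|\alpha|}|g_\alpha|^2<\infty.$$
Let $g_n$ be the truncation of the series at degree $n$. By Cauchy–Schwarz,
$$|f(y)-w(y)g_n(y)|\le\|f\|_{\mathcal H}\Big(\frac{2e\varepsilon^2|y-y_0|^2}n\Big)^{n/2},\tag{15}$$
provided that the fraction is at most $1/2$.

*Proof of (11).* Let $q=\varepsilon^2/k$, which tends to zero. For $k/2\le n\le2k$ we have
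$$\|wp\|_{\mathcal H}\le A^kq^{-n/2}\|p\|_\Omega\quad(p\in\Pi_n),\qquad\operatorname{dist}_\Omega(f,w\Pi_n)\le A^kq^{n/2}\|f\|_{\mathcal H}.\tag{16}$$
The first bound holds because $\alpha!\le(2k)^{|\alpha|}$ and the coefficients of $p$ are at most $A^n\|p\|_\Omega$. The second follows from (15). Note that $\|w^{\pm1}\|_\Omega\le A^k$, and that $A^k=q^{-o(k)}$.

Let $n\sim k$ be the largest integer with $\dim\Pi_n<m$. Some non-zero $p\in\Pi_{n+2}$ vanishes on $X$. Applying (14) and (16) to $wp$ gives $\tau\ge A^{-k}q^{(n+2)/2}$.

Conversely, some $\ell_a$ is at distance at least $1/m$ from $w\Pi_n$. Otherwise the $m\times m$ identity matrix would differ from a singular matrix by less than $1/m$ in every entry. So $\tau\le mA^kq^{n/2}$. Together, these bounds give $\tau=q^{(1+o(1))k/2}$.

Fix a small $\eta>0$. By (14) and (16), for $m$ large,
$$\operatorname{dist}_\Omega(\ell_a,w\Pi_{(1+\eta)k})\le q^{\eta k/3},\qquad\|wp-\mathcal I(wp)\|_\Omega\le q^{\eta k/3}\|p\|_\Omega\quad(p\in\Pi_{(1-\eta)k}).$$
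Truncating the exponential series shows that $w$ and $1/w$ are within $q^{\eta k/3}$, on $\Omega$, of polynomials $w_+$ and $w_-$ in $\Pi_{\eta k}$.

In the first estimate, the approximating polynomial is at most $A^k$ on $\Omega$. We may therefore replace $w$ by $w_+$ at a cost $o(1)$.

For the second, let $p\in\Pi_{(1-2\eta)k}$ with $\|p\|_\Omega\le1$, and apply the estimate to $w_-p$. Since $\|p-ww_-p\|_\Omega\le q^{\eta k/3}$ and $\mathcal I$ has norm at most $m$, we get $\|p-\mathcal Ip\|_\Omega\to0$ uniformly in $p$. This is (11), with $2\eta$ in place of $\eta$. ∎

## Appendix B. The Gaussian kernel in the intermediate regime

Define $k>0$ by $\tau^2=\exp(-k^2/4\varepsilon^2)$. We say that $f$ has *bandwidth* $K$ if $\hat f$ is supported in $\{2\pi|\xi|\le K\}$.

We have $\|f\|_{\mathcal H}^2=\int|\hat f|^2/\hat\kappa$, where $\hat\kappa(\xi)=(\pi/\varepsilon^2)^{d/2}e^{-\pi^2|\xi|^2/\varepsilon^2}$. If $f$ has bandwidth $K$, then
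$$\|f\|_{\mathcal H}^2\le\varepsilon^de^{K^2/4\varepsilon^2}\|f\|_2^2.\tag{17}$$
For any $f\in\mathcal H$, let $f^K$ be its projection on bandwidth $K$. By Cauchy–Schwarz,
$$\|f^K\|_\infty\le\|f\|_{\mathcal H},\qquad\|f-f^K\|_\infty^2\le A(1+K/\varepsilon)^de^{-K^2/4\varepsilon^2}\|f\|_{\mathcal H}^2.\tag{18}$$

*Upper bound on $k$.* Fix a closed cube $Q_0\subset\Omega$ and a band-limited Schwartz function $\phi$ with no zero on $Q_0$. Consider the products $f$ of $\phi$ with trigonometric polynomials of period cell $Q_0$. They satisfy $\|f\|_2^2\le A\int_{Q_0}|f|^2$, and those of bandwidth $K=Am^{1/d}$ form a space of dimension at least $2m$.

This space contains $m$ functions $f_i$ that vanish on $X$ and are orthonormal in $\mathcal H$. By Bessel's inequality, $\sum|f_i|^2\le\tau^2$ on $\Omega$. Integrating over $Q_0$ and using (17) gives
$$A\tau^2\ge m\varepsilon^{-d}e^{-K^2/4\varepsilon^2}.$$
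Since $m\varepsilon^{-d}\to\infty$, we have $k\le K$ for $m$ large.

*Lower bound on $k$.* Let $k'=\max(k,\varepsilon)$ and $\rho=k'/\varepsilon^2$, which tends to zero. Let $n=\lceil A_0k'^2/\varepsilon^2\rceil$, with $A_0$ large in terms of $d$. By (14) and (15), on any ball of radius $\rho$ each $\ell_a$ is within $e^{-n}$ of $w\Pi_n$, where $w$ is centred at the centre of the ball.

We have $(\dim\Pi_n+1)e^{-n}<1$. By the rank argument of Appendix A, the ball therefore contains at most $\dim\Pi_n$ points of $X$. Covering $\Omega$ by such balls gives $m\le A\rho^{-d}n^d\le Ak'^d$. As $\varepsilon\ll m^{1/d}$, we conclude that
$$k\asymp m^{1/d},\qquad\varepsilon\ll k\ll\varepsilon^2.$$

*Proof of (A).* Let $\ell=\ell_{a_m}$, fix $\eta>0$ and take $K=(1+\eta)k$. Since $k/\varepsilon\to\infty$, (14) and (18) give $\|\ell-\ell^K\|_\infty\to0$. Hence $|\ell^K|\le2$ on $\Omega$. On all of $\mathbb R^d$ we have $|\ell^K|\le1/\tau=e^{o(k)}$, because $k\ll\varepsilon^2$.

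Multiply $\ell^K$ by
$$\psi(y)=\prod_{l=1}^d\Big(\frac{\sin(y-a_m)_l}{(y-a_m)_l}\Big)^{\lfloor\eta k\rfloor}.$$
This factor is bounded by one, and is exponentially small in $k$ outside $\Omega$. It tends to one at distance $O(1/k)$ from $a_m$.

The rescaled products are thus bounded by two and band-limited to the ball of radius $1+\eta+\sqrt d\,\eta$. By Bernstein's inequality they have a locally uniformly convergent subsequence, and the rescaled $\ell_{a_m}$ have the same limit. That limit is band-limited to the same ball for every $\eta>0$, which proves (A).

*Proof of (B).* Take $f_m(y)=f(k(y-x_m)/2\pi)$. This function satisfies (10) and has bandwidth $\theta k$ for some $\theta<1$. By (14) and (17),
$$\|f_m-\mathcal If_m\|_\Omega^2\le A(\varepsilon/k)^d\,e^{-(1-\theta^2)k^2/4\varepsilon^2}\longrightarrow0.\qquad∎$$
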